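# Quantitative Filtered Markovian Projection: Sharp Error Bounds in Filtering for Stochastic Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtered Markovian projection (FMP) of Ben Hammouda, Chupin, Münker and Tempone replaces a partially observed stochastic reaction network by a smaller one with the same marginal filter. The propensities of the smaller network must be estimated. The existing error analysis assumes that they are bounded and that their particle estimates converge uniformly over the state space. We remove both assumptions. First, under a first-moment condition, the mean filtering error of any reduced model is at most four times its mean integrated propensity error, and the constant is optimal. Second, under a moment condition that covers standard mass-action networks, the projection filter with $M$ particles converges in total variation at rate $M^{-1/2}$ for each fixed observed trajectory. Extrapolation and state space truncation are included. We also obtain a central limit theorem and the exact leading constant. Finally, we compare the method with the particle filter. Without observations, projection can multiply the asymptotic variance by at most four, and this is sharp. With observations, no universal factor exists.

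## 1 Introduction

This paper studies the error of dimensionality reduction in filtering for stochastic reaction networks (SRNs). Some species are observed exactly and continuously in time, and the conditional law of a few hidden species is wanted.

Markovian projection replaces a process by a simpler one with the same one-time marginals. It goes back to Gyöngy [12] and was brought to SRNs in [2]. Brunick and Shreve [3] extended it to path functionals. Larsson and Long [16] did so for processes with jumps, under a first-moment condition. These theorems concern exact coefficients.

The FMP theorem of [1] states that projecting the propensities conditionally on the observations preserves the marginal filter. It leads to the conditional Markovian projection (CMP) filter, which estimates these propensities with the particle filter (PF) of [17] and solves the reduced equations by filtered finite state projection [7]. The rate $O(M^{-1/2})$ is derived in [1] from two hypotheses:

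- The projected propensities are bounded. This fails whenever a species of interest with unbounded copy number degrades at first order, as in both examples of [1].
- Their estimates have error $O(M^{-1/2})$ uniformly over all states, including those that no particle visits. This is assumed without proof.

Relaxing these hypotheses and sharpening the bounds are left open in [1]. The reduction in variance relative to the PF is supported there by experiments.

Other robustness results for filters treat finite state spaces [4], or discrete-time models with contracting transitions [11] or bounded confining potentials [10]. They are uniform in time, which ours are not. For point process observations with bounded intensities, a particle approximation of a parameter posterior is analysed in [6]. None of these works treats unbounded propensities estimated by ratios of particle weights.

The contributions are as follows.

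1. Theorem 2.1 makes the FMP theorem quantitative. It covers arbitrary approximate propensities, needs only a first moment, and has an optimal universal constant.
2. Theorem 3.1 proves the rate $M^{-1/2}$ for the CMP filter without either hypothesis above. It also gives a bias bound, a central limit theorem in $\ell^1$, and the limit of the rescaled error.
3. Theorem 3.2 compares the asymptotic variances of the CMP filter and the PF. It gives a sufficient condition for a reduction and shows that a reduction does not always occur.

Several tools are borrowed. Comparing point process laws through their compensators is classical [15], as is the martingale analysis of particle filters [5, 9]. Our expansion identifies the CMP filter, to first order, with a PF corrected by an approximating martingale in the sense of Henderson and Glynn [13]. A statistical relative of the method is the Aalen–Johansen estimator for non-Markov processes [8], which uses transition counts instead of propensities.

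The rest of the introduction fixes the setting. Sections 2 and 3 state the results, Section 4 gives the examples that show sharpness, and Section 5 concludes. The remaining proofs are in the appendices.

### 1.1 Stochastic Reaction Networks

Let $Z$ be a non-explosive Markov chain on $\mathbb Z_{\ge0}^d$ with initial law $\mu$. Reaction $j\in\{1,\dots,J\}$ fires at rate $a_j(Z)$ and adds $\nu_j$ to the state. Write $Z=(X,Y)$ and $X=(X',X'')$, where $Y$ is observed, $X'$ is of interest, and $X''$ is to be eliminated. Let $\mathcal O$ be the reactions that change $Y$, let $\mathcal U$ be the others, and let $\mathcal J\supseteq\mathcal O$ be those that change $(X',Y)$.

States of $X$ are written $x=(x',x'')$, and states of $X'$ are written $\xi\in\mathsf X'$. In $x+\nu_j$ and $\xi+\nu_j$, the appropriate block of $\nu_j$ is meant. Put $\nabla_jg=g(\cdot+\nu_j)-g$. Functions on $\mathsf X'$ are also regarded as functions of $x$; for instance, $1_\xi(x)=1_{\{x'=\xi\}}$. For a measure $\rho$, we write $\rho(g)$ for the integral of $g$, $\rho'$ for the $X'$-marginal, and $\|\rho\|$ for the $\ell^1$ norm.

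### 1.2 Filtering Problem

Let $y$ be an observed trajectory with jump times $0<t_1<\dots<t_N<T$, and set $t_0=0$ and $t_{N+1}=T$. The symbol $t_k^-$ means time $t_k$ before the jump is taken into account. We count it as a separate time point. Let $\mathcal O_k$ be the reactions compatible with the $k$th jump. With $a_j(x,s)=a_j(x,y(s))$ and $c=\sum_{j\in\mathcal O}a_j$, define

$$A_sg=\sum_{j\in\mathcal U}a_j\nabla_jg-cg,\qquad B_kg(x)=\sum_{j\in\mathcal O_k}a_j(x,t_k^-)\,g(x+\nu_j). \tag{1}$$

The unnormalized filter is the minimal nonnegative solution of

$$\rho_0=\mu(\cdot,y(0)),\qquad \dot\rho_s=\rho_sA_s\ \text{ between jumps},\qquad \rho_{t_k}=\rho_{t_k^-}B_k. \tag{2}$$

Between jumps it evolves as the law of the *killed chain*, which performs the reactions in $\mathcal U$ and dies at rate $c$. Let $P_{s,t}$ be the propagator of (2), and put $z_t=\rho_t(1)$. The filter is $\pi_t=\rho_t/z_t$.

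As a function of $(x,y)$, $\rho_t(x)$ is the joint density of $(X(t),Y_{[0,t]})$. The reference measure $dy$ is Lebesgue measure in the jump times and counting measure in the discrete variables.

### 1.3 Particle Filter

We use the PF of [17], with multinomial resampling at the observed jumps. Start with $M$ independent particles $V_i(0)\sim\pi_0$ and $W_0=z_0$. On $[t_k,t_{k+1})$, the particles independently perform the reactions in $\mathcal U$ and carry the weights

$$w_i(s)=W_k\,\omega_i(s),\qquad \omega_i(s)=\exp\Big(-\int_{t_k}^sc(V_i(r),r)\,dr\Big).$$

At the observed jump $t_{k+1}$, each particle draws a label $l$ uniformly from $\mathcal O_{k+1}$. It multiplies its weight by $|\mathcal O_{k+1}|\,a_l(V_i(t_{k+1}^-),t_{k+1}^-)$ and moves by $\nu_l$. The particles are then resampled, and each receives the mean weight $W_{k+1}$.

The measure $\rho^M_s=M^{-1}\sum_iw_i(s)\delta_{V_i(s)}$ has expectation $\rho_s$. Whenever a measure to be normalized is zero, an arbitrary distribution is returned.

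### 1.4 Marginal Filtering Problem

The target is $\pi'_t$. The FMP propensities of [1] are

$$\tilde a_j(\xi,s)=\frac{\rho_s(a_j1_\xi)}{\rho'_s(\xi)}=\mathbb E\big[a_j(Z(s))\mid X'(s)=\xi,\ Y_{[0,s]}=y_{[0,s]}\big],\qquad j\in\mathcal J, \tag{3}$$

with $0/0=0$. For any propensities $b=(b_j(\xi,s))_{j\in\mathcal J}$, let $A^b$ and $B^b_k$ be the operators (1) on $\mathsf X'$ built from $b$. Let $\rho^b$ be the minimal solution of the corresponding equations (2), started from $\rho_0'$, and let $\pi^b$ be its normalization. For $b=\tilde a$, we write $\tilde A$, $\tilde B_k$ and $\tilde P_{s,t}$.

## 2 The Quantitative Filtered Markovian Projection

A *reduced model* is a measurable family $b_j(\xi,s;y)\ge0$, $j\in\mathcal J$, that is locally integrable in $s$ and depends on $y$ only through $y_{[0,s]}$. It defines a process $(X^b,Y^b)$, started from the law of $(X'(0),Y(0))$, whose intensities are evaluated along its own observed component. This process is allowed to explode. The FMP process $(\tilde X',\tilde Y)$ is defined in the same way from (3).

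**Theorem 2.1 (Quantitative FMP).** *Assume that*

$$\mathbb E\int_0^T\sum_{j\in\mathcal J}a_j(Z(s))\,ds<\infty. \tag{A1}$$

*(a) The FMP process is well defined and non-explosive. For every $t\le T$, the pair $(\tilde X'(t),\tilde Y_{[0,t]})$ has the law of $(X'(t),Y_{[0,t]})$.*

*(b) For every reduced model $b$ and every $t\le T$, with both filters driven by the true observations $Y$,*

$$\mathbb E\|\pi^b_t-\pi'_t\|\le4\varepsilon_t,\qquad \varepsilon_t:=\mathbb E\int_0^t\sum_{j\in\mathcal J}|b_j-\tilde a_j|(X'(s),s;Y)\,ds. \tag{4}$$

*(c) The constant $4$ cannot be lowered, and (a) can fail if (A1) is dropped.*

*Proof.* See Appendix A for (a) and (b), and Sections 4.1 and 4.2 for (c). ∎

Part (a) contains the FMP theorem of [1], which assumes second moments of all propensities. It is the counterpart, for observation histories, of the mimicking theorem in [16]. The main additions are (b) and (c).

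The bound (4) weights each state by its true probability, so the propensities need not be accurate at unlikely states. By conditioning, it also holds when $b$ depends on auxiliary randomness independent of $Z$. A uniform mean propensity error $\varepsilon$ gives the bound $4Jt\varepsilon$. The sensitivity estimate in [1] instead grows exponentially with $t$ and with the supremum of the propensities. That estimate is for fixed $y$, whereas (4) averages over observations. We treat fixed $y$ next.

## 3 The Conditional Markovian Projection Filter

Fix $y$ with $z_T>0$. From now on, expectations of estimators refer to the particles. Put

$$\Psi(x,s)=1+|x'|+\sum_{j\in\mathcal J}a_j(x,s).$$

We make the following assumption.

**(A2)** For each $k$, a single particle $V$ started from $\pi_{t_k}$ does not explode on $[t_k,t_{k+1}]$, and $\sup_{t_k\le s<t_{k+1}}\Psi(V(s),s)$ has moments of all orders.

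This holds for every such $y$ under three conditions: the propensities grow polynomially, $\pi_0$ has all moments, and each reaction in $\mathcal U$ that increases the total hidden copy number has propensity $O(1+|x|)$. Indeed, the total copy number of $V$ is then dominated by a linear birth process with bounded jumps. The weights are polynomially bounded, so all moments pass from one interval to the next. Both networks studied in [1] satisfy these growth conditions.

The following version of the CMP filter leaves the extrapolation rule and the truncation to the user.

**Algorithm 1 (CMP filter).** Fix constants $\kappa,C_0,q_0\ge0$.

1. Run the PF. Let $\Psi^*$ be the largest value of $\Psi$ along the particles, and put $\hat a_j(\xi,s)=\rho^M_s(a_j1_\xi)/\rho^M_s(1_\xi)$.
2. Choose a set $K\subseteq\mathsf X'$, finite or infinite, containing every $X'$-state visited by the particles.
3. Call $(\xi,s)$ *reliable* if $\rho^M_s(1_\xi)>\kappa\rho^M_s(1)/M$, and set $b_j=\hat a_j$ there. At the other points of $K$, assign any measurable values in $[0,C_0(\Psi^*+\log M)^{q_0}]$. Set $b_j=0$ outside $K$.
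4. With $\Pi$ denoting restriction of a measure to $K$, solve
$$\hat\rho_0=\rho'_0\Pi,\qquad \tfrac{d}{ds}\hat\rho_s=\hat\rho_sA^b_s\Pi,\qquad \hat\rho_{t_k}=\hat\rho_{t_k^-}B^b_k\Pi.$$
Return $\hat\pi_t=\hat\rho_t/\hat\rho_t(1)$.

Every extrapolation rule is admissible once its values are clipped to the range in step 3.

### 3.1 Error Analysis

We first define the variance functional. Start a single particle $V$ from $\pi_{t_k}$. Let $\omega$ be its relative weight, and let $R_j$ count its firings of reaction $j$. For a family of functions $\varphi=(\varphi_s)_{s\le t}$, put

$$G_k(\varphi)=\varphi_{t_k}(V(t_k))+\sum_{j\in\mathcal U}\int_{t_k}^{t_{k+1}\wedge t}\omega(s)\,\nabla_j\varphi_s(V(s^-))\,\big[dR_j(s)-a_j(V(s),s)\,ds\big]+\Lambda_k. \tag{5}$$

The label term $\Lambda_k$ is zero unless the $(k+1)$th observed jump has occurred by time $t$. In that case, with $x=V(t_{k+1}^-)$ and label $l$,

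$$\Lambda_k=\omega(t_{k+1}^-)\Big[|\mathcal O_{k+1}|\,a_l(x,t_{k+1}^-)\,\varphi_{t_{k+1}}(x+\nu_l)-B_{k+1}\varphi_{t_{k+1}}(x)\Big].$$

Define the Hilbert seminorm $\sigma_t$ by

$$\sigma_t(\varphi)^2=\sum_{k\le N:\ t_k\le t}\Big(\frac{z_{t_k}}{z_t}\Big)^2\,\mathbb E\,G_k(\varphi)^2.$$

For bounded $f$ on $\mathsf X'$, let $f_0=f-\pi'_t(f)$. The full and projected backward functions are

$$v_s=P_{s,t}f_0,\qquad u_s=\tilde P_{s,t}f_0.$$

**Theorem 3.1 (Convergence of the CMP filter).** *Assume (A2).*

*(a) For every $\delta>0$,*

$$\sup_{t\le T}\mathbb E\|\hat\pi_t-\pi'_t\|=O(M^{-1/2}),\qquad \sup_{t\le T}\|\mathbb E\hat\pi_t-\pi'_t\|=O(M^{-1+\delta}).$$

*(b) For each $t$, $\sqrt M(\hat\pi_t-\pi'_t)$ converges in law in $\ell^1(\mathsf X')$ to a centred Gaussian element. The same holds for the normalized marginal of the PF. The limiting variances at a bounded function $f$ are*

$$\sigma^2_{\rm CMP}(f)=\sigma_t(v-u)^2,\qquad \sigma^2_{\rm PF}(f)=\sigma_t(v)^2. \tag{6}$$

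*(c) For each $t$,*

$$\lim_{M\to\infty}\sqrt M\,\mathbb E\|\hat\pi_t-\pi'_t\|=\sqrt{2/\pi}\,\sum_{\xi\in\mathsf X'}\sigma_{\rm CMP}(1_\xi)<\infty.$$

*Proof.* See Appendix B. ∎

By (c), the rate is exact unless all the limiting variances vanish. The limit does not depend on the threshold, the extrapolation rule or the truncation. The proof also shows that, for every $\delta>0$, the particles visit at most $M^\delta$ reduced states with probability $1-O(1/M)$. A reduced system of that size therefore suffices.

The proof rests on an exact identity. The marginal of the PF solves the reduced equations with propensities $\hat a$, forced by martingale noise. The CMP filter solves them without that noise. We show that the difference between the two is the noise propagated by $\tilde P$, up to $O(M^{-1+\delta})$. Unbounded propensities cost a small power of $M$, but only in this remainder.

### 3.2 Comparison with the Particle Filter

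Let $\langle\cdot,\cdot\rangle$ be the inner product of $\sigma_t$. By (6), projection reduces the asymptotic variance exactly when $2\langle v,u\rangle>\langle u,u\rangle$. Write $\Gamma g=\sum_{j\in\mathcal U}a_j(\nabla_jg)^2$.

**Theorem 3.2 (Variance comparison).** *Assume (A2).*

*(a) If no species is observed, then $\sigma^2_{\rm CMP}(f)\le4\sigma^2_{\rm PF}(f)$ for all bounded $f$. The constant is optimal, even for bimolecular mass-action networks with finitely many states.*

*(b) Suppose that no species is observed and the state space is finite. Suppose also that, for all $0<s<t$, all functions $g$ and all $\xi$ with $\pi'_s(\xi)>0$,*

$$\mathbb E\operatorname{Var}\big(g(X(s))\mid X'(s)\big)\le\tau\,\pi_s(\Gamma g),\qquad \sum_{j\in\mathcal J}\frac{\operatorname{Var}\big(a_j(X(s))\mid X'(s)=\xi\big)}{\tilde a_j(\xi,s)}\le\chi.$$

*Then $\sigma^2_{\rm CMP}(f)\le4\tau\chi\,\sigma^2_{\rm PF}(f)$ for all $f$.*

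*(c) There is a mass-action network with two reactions and one observed species for which $\sigma^2_{\rm CMP}(f)/\sigma^2_{\rm PF}(f)$ is unbounded as $\mu$ and $y$ vary.*

*Proof.* The inequalities are proved in Appendix C. Sections 4.3 and 4.4 give the examples. ∎

In (b), $\tau$ plays the role of a relaxation time for the eliminated species. The gain is uniform in $f$, so it includes tail probabilities.

## 4 Examples

All networks in this section have mass-action propensities, written with falling factorials.

### 4.1 Inert Species

Let $X'\in\{0,1\}$ be constant in time, with $\mathbb P(X'=1)=p$. Let the only reaction be $\emptyset\to Y$ at rate $1$, with $Y(0)=0$. Take $b(\xi,s)=1+\delta\xi$, so that $\varepsilon_t=p\delta t$.

The true filter is constant, while the reduced model multiplies its odds by $(1+\delta)^{Y(t)}e^{-\delta t}$. For $t\le1$, Fatou's lemma gives

$$\liminf_{\delta\downarrow0}\frac{\mathbb E\|\pi^b_t-\pi'_t\|}{\varepsilon_t}\ge\frac{2(1-p)\,\mathbb E|Y(t)-t|}{t}=4(1-p)e^{-t}.$$

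Letting $p,t\downarrow0$ shows that the constant in (4) is optimal.

### 4.2 Autocatalytic Network

Consider $H+2S\to H+3S$ and $3S\to2S$, with unit rate constants and no observations. Let $X'$ count $S$. The number $h\ge1$ of $H$ molecules is constant. Given $h$, the chain on $\xi\ge2$ is recurrent, hence non-explosive. It is reversible for the Poisson law of mean $h$ conditioned on $\xi\ge2$.

Start from the mixture of these laws with weights proportional to $h^{-3/2}$. Summing over $|h-\xi|\le\sqrt\xi$ gives $\pi'(\xi)\gtrsim\xi^{-3/2}$. The projection is a time-homogeneous birth and death chain in detailed balance with $\pi'$. Its conductances are

$$\pi'(\xi)\,\xi(\xi-1)(\xi-2)\gtrsim\xi^{3/2},\qquad \xi\ge3.$$

Their reciprocals are summable, so the projected chain is transient. If it kept the law $\pi'$ on $[0,T]$, the Markov property would make it stationary forever, which contradicts transience. Thus non-explosion of $Z$ alone does not imply Theorem 2.1(a).

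### 4.3 Ring with Recoil

This example is a jump analogue of the noncanonical representations of Brownian motion [14]. Let $L\ge2$. Take one molecule among the species $S_\xi$, $\xi\in\mathbb Z/L^2\mathbb Z$, and one among $H_0,\dots,H_{2L}$. The reactions are

$$S_\xi+H_0\xrightarrow{\ 1\ }S_{\xi+L}+H_{2L},\qquad S_\xi+H_h\xrightarrow{\ \lambda\ }S_{\xi-1}+H_{h-1}\quad(1\le h\le2L).$$

Nothing is observed, and the $H$ species are eliminated. Start in the stationary law in which $\xi$ is uniform and independent of $h$. Each transition of $h$ then has probability flux $\alpha=\lambda/(\lambda+2L)$. The projected chain jumps by $L$ at rate $\alpha$ and by $-1$ at rate $2L\alpha$.

Put $\theta=2\pi/L^2$ and $f(\xi)=e^{i\theta\xi}$. For complex functions, let $\sigma_t^2$ be the sum of its values at the real and imaginary parts. Then $\sigma_t(v)=\sigma_t(u)=1$ by (16). Define

$$\psi_1=e^{-iL\theta}-1,\qquad \psi_2=e^{iL\theta}-1+2L(e^{-i\theta}-1),\qquad \psi=\psi_1+\overline{\psi_2}.$$

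We have $u_s=e^{(t-s)\alpha\psi_2}f$. The quantity $\xi-h$ changes only at the slow reaction, where it decreases by $L$. As $\lambda\to\infty$, the excursions from $h=0$ become instantaneous. Hence, boundedly for $s<t$,

$$v_s(\xi,h)\to e^{(t-s)\psi_1}e^{i\theta(\xi-h)}.$$

In particular, the increments of $v$ along the fast reactions tend to zero, while their fluxes stay bounded. Polarizing (15) and using dominated convergence gives

$$\langle v,u\rangle\to\operatorname{Re}\Big[e^{t\psi}+\psi_1^2\,\frac{e^{t\psi}-1}{\psi}\Big].$$

Now $\operatorname{Re}\psi<0$, and both $\psi$ and $\psi_1^2$ equal $-(2\pi/L)^2+O(L^{-3})$. Let $t\to\infty$ and then $L\to\infty$. The right-hand side tends to $-1$, so $\sigma_t(v-u)^2=2-2\langle v,u\rangle$ tends to $4$. The variance ratio for at least one of $\cos\theta\xi$ and $\sin\theta\xi$ therefore approaches $4$.

### 4.4 Merging Hidden States

Consider

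$$2S\xrightarrow{\ 1/4\ }Y,\qquad H\xrightarrow{\ 1\ }H+Y,$$

where $Y$ is observed and $H$ is eliminated. Initially, $(S,H)$ equals $(2,0)$ with probability $p<1/2$, and each of $(0,1)$ and $(1,1)$ with probability $(1-p)/2$. Observe jumps at $t_1=2\log((1-p)/p)$ and $t=t_2=t_1+1$.

After the first jump, the states $(0,0)$, $(0,1)$ and $(1,1)$ have equal posterior probabilities. After the second, the odds of $S=0$ against $S=1$ are $1$. By the delta method, the variance ratio for $f=1_{\{S=0\}}$ equals that for the estimated log-odds.

Let $n_1,n_2,n_3$ be the particle fractions in these three states after the first resampling. For multinomial counts with cell probabilities $p_1$ and $p_2$, the log-ratio has asymptotic variance $1/p_1+1/p_2$. The numbers of particles that survive the first label draw have cell probabilities $p/2$, $(1-p)/4$ and $(1-p)/4$. Resampling adds $3+3$ to each variance. The asymptotic variances of $\log(n_1/n_2)$ and $\log(n_2/n_3)$ are therefore

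$$\frac2p+\frac4{1-p}+6\qquad\text{and}\qquad\frac8{1-p}+6.$$

For the PF, the second label draw adds $6$ to the latter, and the last resampling adds $4$.

With probability tending to one, all states used by the CMP filter are reliable. It is then exact up to and including $t_1$, because $S$ determines $H$ before that jump. Afterwards, killing and the second jump multiply its mass at $S=0$ by

$$\frac{n_1+n_2e^{-1}}{n_1+n_2}\cdot\frac{n_2e^{-1}}{n_1+n_2e^{-1}},$$

and its mass at $S=1$ by $e^{-1}$. Its final odds are $2n_2/(n_1+n_2)$. Consequently,

$$\frac{\sigma^2_{\rm CMP}(f)}{\sigma^2_{\rm PF}(f)}=\frac{\frac14\big(\frac2p+\frac4{1-p}+6\big)}{\frac8{1-p}+16}\sim\frac1{48p}\qquad(p\downarrow0).$$

The PF eventually discards the poorly sampled state. The CMP filter retains its error, because that state has merged with another one under projection.

## 5 Conclusions

The FMP is stable under propensity errors measured along the true process, with optimal constant $4$. The CMP filter converges at the Monte Carlo rate for unbounded propensities. Its asymptotic variance is obtained from that of the PF by replacing $v$ with $v-u$, and this replacement can either lower or raise the variance.

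The constants in Theorem 3.1 depend on $y$ and $T$. The theorem uses moments of all orders and takes the reduced differential equations to be solved exactly. Time-uniform bounds and the least sufficient number of moments remain open.

## Appendix A. Proof of Theorem 2.1

**Lemma A.1.** *Fix $y$ and $k$. Suppose that $\rho_{t_k}$ is finite, that the killed chain started from it does not explode on $[t_k,t_{k+1}]$, and that $\int_{t_k}^{t_{k+1}}\sum_{j\in\mathcal J}\rho_s(a_j)\,ds<\infty$. Then $\rho'_s=\rho'_{t_k}\tilde P_{t_k,s}$ for $t_k\le s\le t_{k+1}^-$.*

*Proof.* The indicator that the killed chain is alive with $X'=\xi$ changes only through reactions in $\mathcal J$, with killing counted as a reaction in $\mathcal O$. Compensating these reactions and taking expectations gives $\dot\rho'_s=\rho'_s\tilde A_s$ coordinatewise. It also gives $z_t=z_{t_k}-\int_{t_k}^t\rho_s(c)\,ds$.

The killed chain is time-homogeneous on this interval. Hence the continuous function $\rho'_s(\xi)$ is either identically zero or positive for all $s>t_k$. The total rate $\tilde a_0(\xi,\cdot)=\sum_j\tilde a_j(\xi,\cdot)$ is therefore integrable away from $t_k$, and up to $t_k$ if $\rho'_{t_k}(\xi)>0$. So the reduced killed chain is well defined. Variation of constants gives

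$$\rho'_t(\xi)=\rho'_{t_k}(\xi)\,e^{-\int_{t_k}^t\tilde a_0(\xi,r)dr}+\int_{t_k}^te^{-\int_s^t\tilde a_0(\xi,r)dr}\sum_{j\in\mathcal U\cap\mathcal J}\tilde a_j(\xi-\nu_j,s)\,\rho'_s(\xi-\nu_j)\,ds.$$

The minimal nonnegative solution of this equation is $\tilde\rho_t=\rho'_{t_k}\tilde P_{t_k,t}$. Thus $\tilde\rho\le\rho'$. It follows that the reduced chain has a finite expected number of jumps, so it loses mass only by killing. Therefore

$$\tilde\rho_t(1)=z_{t_k}-\int_{t_k}^t\sum_{j\in\mathcal O}\tilde\rho_s(\tilde a_j)\,ds\ge z_{t_k}-\int_{t_k}^t\rho_s(c)\,ds=\rho'_t(1).$$

Together with $\tilde\rho\le\rho'$, this proves equality. ∎

*Proof of (a).* The measure $\rho_{t_k}$ is the joint density of the observations up to the $k$th jump and the hidden state at that jump. From then until the next observed jump, $X$ follows the killed chain. By non-explosion of $Z$, (A1) and Fubini's theorem, Lemma A.1 applies on every interval for almost every $y$.

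At the jumps, (3) gives $(\rho_{t_k^-}B_k)'=\rho'_{t_k^-}\tilde B_k$. By induction, $\rho^{\tilde a}_t=\rho'_t$ for almost every $y$. The left side is the density of $(\tilde X'(t),\tilde Y_{[0,t]})$ on the event of no explosion. The right side is the density of $(X'(t),Y_{[0,t]})$ and has total mass one. This proves (a).

*Proof of (b).* A reduced path on $[0,t]$ with reactions $j_1,\dots,j_n$ at times $s_1<\dots<s_n$ has density

$$q^b=q_{\rm in}\prod_{i=1}^nb_{j_i}(s_i^-)\,\exp\Big(-\int_0^t\sum_jb_j(s)\,ds\Big).$$

Here $q_{\rm in}$ is the probability of the initial state, and the propensities are evaluated along the path. Use $1-\prod_i\alpha_i\le\sum_i(1-\alpha_i)$ for $\alpha_i\in[0,1]$. On $\{q^{\tilde a}>0\}$, this gives

$$\Big(1-\frac{q^b}{q^{\tilde a}}\Big)^+\le\sum_i\Big(1-\frac{b_{j_i}}{\tilde a_{j_i}}(s_i^-)\Big)^++\int_0^t\sum_j(b_j-\tilde a_j)^+\,ds.$$

Under the FMP law, the sum over $i$ has compensator $\int\sum_j(\tilde a_j-b_j)^+ds$. Taking expectations and applying (a) at each time $s$ yields $\int(q^{\tilde a}-q^b)^+\le\varepsilon_t$.

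Since $\int q^b\le1=\int q^{\tilde a}$, we obtain $\int|q^b-q^{\tilde a}|\le2\varepsilon_t$. Marginalizing gives $\int\|\rho^b_t-\rho'_t\|\,dy\le2\varepsilon_t$. Finally,

$$z_t\|\pi^b_t-\pi'_t\|\le|z_t-\rho^b_t(1)|+\|\rho^b_t-\rho'_t\|\le2\|\rho^b_t-\rho'_t\|.$$

The law of $Y_{[0,t]}$ is $z_t\,dy$, so integration proves (4). ∎

## Appendix B. Proof of Theorem 3.1

Constants $C$ may depend on the model, on $y$ and $T$, on the constants of Algorithm 1, and on the exponents chosen below. They do not depend on $M$, the time, the state or the test function.

By (A2), $z_s$ is bounded above and away from zero, and $\sup_s\rho_s(\Psi^p)<\infty$ for all $p$. Markov's and Hölder's inequalities give, for $\eta\in(0,1)$, $q\ge1$ and $j\in\mathcal J$,

$$\sum_\xi\rho'_s(\xi)^\eta\le C,\qquad \rho_s(a_j^q1_\xi)\le C\rho'_s(\xi)^{1-\eta},\qquad \tilde a_j(\xi,s)\le C\rho'_s(\xi)^{-\eta}. \tag{7}$$

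Suppose that $\rho'_s(\xi)$ is not identically zero on $[t_k,t_{k+1})$. Following one finite reaction sequence bounds it below by a positive multiple of a power of $s-t_k$. Taking $\eta$ small in (7) shows that each $\tilde a_j(\xi,\cdot)$ is integrable on $[0,T]$. Thus $\tilde P$ satisfies the forward and backward equations coordinatewise. Lemma A.1 and (3) give $\rho'_s\tilde P_{s,t}=\rho'_t$.

### B.1 Backward Functions

**Lemma B.1.** *Let $q>2$. If $\varphi_s=P_{s,t}g$, or if $g$ is a function on $\mathsf X'$ and $\varphi_s=\tilde P_{s,t}g$, then $\sigma_t(\varphi)\le C\rho_t(|g|^q)^{1/q}$.*

*Proof.* Assume that the right side is finite. Between observed jumps, both propagators are sub-Markov. By Jensen's inequality, $\rho_s(|\varphi_s|^p)$ is nondecreasing there for $p\ge1$. At a jump, for $1\le p<q$, two applications of Hölder's inequality give

$$\rho_{t_k^-}(|B_kh|^p)\le\rho_{t_k}(|h|^q)^{p/q}\;\rho_{t_k^-}\big((B_k1)^{p(q-1)/(q-p)}\big)^{1-p/q}.$$

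The last factor is finite. The same holds for $\tilde B_k$, because $\tilde B_k1$ is a conditional expectation of $B_k1$. Lowering the exponent slightly at each of the finitely many jumps gives, for any $p\in(2,q)$,

$$\sup_{s\le t}\rho_s(|\varphi_s|^p)^{1/p}\le C\rho_t(|g|^q)^{1/q}. \tag{8}$$

Applied to $|g|$, this shows that $\varphi_s$ is well defined on the support of $\rho_s$. The first-jump decomposition then shows that it is absolutely continuous in $s$ there, between observed jumps. Only these values occur along the particles.

We now bound the three terms of (5) in $L^2$. The first is controlled by (8).

For the second, let $e=t\wedge t_{k+1}^-$. Evaluate $\varphi_s$ along the corresponding killed chain, full or reduced, with value zero after killing. This gives a square-integrable martingale on $[t_k,e]$. The expected sum of its squared jumps is at most its terminal second moment. Hence

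$$\int_{t_k}^e\rho_s(\Gamma\varphi_s)\,ds\le\rho_e(\varphi_e^2).$$

For the reduced chain, we have used the identity

$$\rho'_s\big(\tilde a_j(\nabla_j\varphi_s)^2\big)=\rho_s\big(a_j(\nabla_j\varphi_s)^2\big), \tag{9}$$

which follows from (3). Since $\omega^2\le\omega$, the second term of (5) has second moment at most $z_{t_k}^{-1}\rho_e(\varphi_e^2)$.

Finally, Hölder's inequality with respect to the measure $\rho_{t_{k+1}^-}(x)\,a_j(x,t_{k+1}^-)$ on pairs $(x,j)$ gives

$$\mathbb E\Lambda_k^2\le C\sum_{j\in\mathcal O_{k+1}}\rho_{t_{k+1}^-}\big(a_j^2\,\varphi_{t_{k+1}}(\cdot+\nu_j)^2\big)\le C\rho_{t_{k+1}}(|\varphi_{t_{k+1}}|^p)^{2/p}.$$

The claim follows from (8). ∎

### B.2 Particle Noise

Let $\check\rho_k$ be the weighted particle measure immediately before the $k$th resampling, with $\check\rho_0=\rho_0$. Let $\mathcal F_k$ be the information available at that moment. Then $W_k=\check\rho_k(1)$ and $\mathbb E\check\rho_k=\rho_{t_k}$. Let $G_{k,i}$ be (5) evaluated along particle $i$, and define

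$$D_k(\varphi)=\frac{W_k}M\sum_{i=1}^MG_{k,i}(\varphi)-\check\rho_k(\varphi_{t_k}),\qquad \mathcal M_t(\varphi)=\sum_{k\le N:\ t_k\le t}D_k(\varphi).$$

Put $\Omega_k=\{z_{t_k}/2\le W_k\le2z_{t_k}\}$ and $\Omega=\bigcap_k\Omega_k$. For a random variable $F$, write $|F|_\Omega=\mathbb E[F^21_\Omega]^{1/2}$.

**Lemma B.2.** *Let $\varphi$ be a linear combination of families from Lemma B.1 with $\rho_t(|g|^q)<\infty$.*

*(i) For such $g$, we have $\rho^M_t(g)-\rho_t(g)=\mathcal M_t(P_{\cdot,t}g)$.*

*(ii) We have $\mathbb P(\Omega^c)\le C/M$ and*

$$|\mathcal M_t(\varphi)|_\Omega\le CM^{-1/2}\sigma_t(\varphi),\qquad \big|\mathbb E[\mathcal M_t(\varphi)1_\Omega]\big|\le CM^{-1}\sigma_t(\varphi).$$

*(iii) If $\rho_s(\varphi_s)=0$ for all $s\le t$, then $\sqrt M\,\mathcal M_t(\varphi)/z_t\Rightarrow\mathcal N(0,\sigma_t(\varphi)^2)$.*

*Proof.* (i) Let $\varphi=P_{\cdot,t}g$. By the backward equation, the integral in (5) is the increment of $\omega(s)\varphi_s(V(s))$. Since $\varphi_{t_{k+1}^-}=B_{k+1}\varphi_{t_{k+1}}$, we get

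$$D_k=\check\rho_{k+1}(\varphi_{t_{k+1}})-\check\rho_k(\varphi_{t_k})$$

on each completed interval. On the last interval, $D_k=\rho^M_t(g)-\check\rho_k(\varphi_{t_k})$. The sum telescopes.

(ii) If $W_k=0$, then $D_k=0$. Otherwise, given $\mathcal F_k$, the $G_{k,i}$ are independent and identically distributed with mean $\check\rho_k(\varphi_{t_k})/W_k$. Put $g_k(x)=\mathbb E[G_k^2\mid V(t_k)=x]$. Then $\mathbb E[D_k\mid\mathcal F_k]=0$ and

$$M\,\mathbb E[D_k^2\mid\mathcal F_k]=W_k\check\rho_k(g_k)-\check\rho_k(\varphi_{t_k})^2. \tag{10}$$

Since $\Omega_k\in\mathcal F_k$, unbiasedness gives $\mathbb E[D_k^21_{\Omega_k}]\le2z_{t_k}^2\,\mathbb EG_k^2/M$. This proves the $L^2$ bound. The telescoping in (i) also gives

$$\check\rho_k(g)-\rho_{t_k}(g)=\sum_{k'<k}D_{k'}(P_{\cdot,t_k}g). \tag{11}$$

Take $g=1$ and apply Chebyshev's inequality on $\Omega_0\cap\dots\cap\Omega_{k-1}$. Summing over $k$ yields $\mathbb P(\Omega^c)\le C/M$. For the mean, use $\mathbb E[D_k1_\Omega]=-\mathbb E[D_k1_{\Omega_k\setminus\Omega}]$ and the Cauchy–Schwarz inequality.

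(iii) By (11), $\check\rho_k(g)\to\rho_{t_k}(g)$ in probability for bounded $g$. Truncation and unbiasedness extend this to all $g\in L^1(\rho_{t_k})$. Thus (10) converges in probability to $z_{t_k}^2\mathbb EG_k^2$.

Apply the same convergence to $x\mapsto\mathbb E[G_k^21_{\{|G_k|>\lambda\}}\mid V(t_k)=x]$ and let $\lambda\to\infty$. This verifies the conditional Lindeberg condition. The conditional characteristic function of $\sqrt MD_k$ therefore converges in probability to that of $\mathcal N(0,z_{t_k}^2\mathbb EG_k^2)$. The earlier terms are $\mathcal F_k$-measurable, so successive conditioning proves the claim. ∎

### B.3 Expansion of the CMP Filter

Write $r^M_s=(\rho^M_s)'$ and $m_t(\xi)=\mathcal M_t(\tilde P_{\cdot,t}1_\xi)$.

**Lemma B.3.** *For every $\delta>0$, there is an event $\Omega^*\subseteq\Omega$ with $\mathbb P(\Omega^*)\ge1-C/M$ such that*

$$\sup_{t\le T}\mathbb E\big[\|\hat\rho_t-r^M_t+m_t\|\,1_{\Omega^*}\big]\le CM^{-1+\delta}.$$

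*Proof.* Fix $\eta\in(0,1/6)$. It suffices to consider large $M$.

*Step 1: the good event.* Let $\Omega^*=\Omega\cap\{\Psi^*\le M^{\eta'}\}$. Choose $\eta'>0$ so small that, on $\Omega^*$, all $\hat a_j$ and $b_j$ are at most $M^\eta$, and at most $M^\eta$ reduced states are visited.

Given $\mathcal F_k$, each particle starts from $\check\rho_k/W_k$. By unbiasedness, its starting law restricted to $\Omega_k$ is at most $2\pi_{t_k}$. By (A2), the probability that $\Omega_k$ holds and $\Psi$ exceeds $M^{\eta'}$ along this particle on $[t_k,t_{k+1})$ is $O(M^{-2})$. A union bound gives $\mathbb P(\Omega^*)\ge1-C/M$.

*Step 2: cancellation of the noise.* Let $n_t(\xi)=\mathcal M_t(1_\xi)$, where the family $1_\xi$ is constant in time. The definition of $\hat a$ gives $(\rho^M_sA_s)'=r^M_sA^{\hat a}_s$, and likewise for $B_k$. Hence

$$r^M_0=\rho'_0+n_0,\qquad dr^M_s=r^M_sA^{\hat a}_s\,ds+dn_s,\qquad r^M_{t_k}=r^M_{t_k^-}B^{\hat a}_k+\Delta n_{t_k}.$$

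By definition, $m_t=\int_{[0,t]}dn_s\,\tilde P_{s,t}$. We check that this pathwise integral converges absolutely in $\ell^1$. Let $\varphi=\tilde P_{\cdot,t}1$. The initial measure contributes $\rho'_0(\varphi_0)=z_t$. The remaining atoms involve finitely many values of $\varphi$ on the support of $\rho'$. The compensators are almost surely finite because

$$\int_0^t\rho_s\big(a_j(|\nabla_j\varphi_s|+2\varphi_s)\big)\,ds<\infty,\qquad j\in\mathcal U\cap\mathcal J,$$

by the Cauchy–Schwarz inequality and the bounds in the proof of Lemma B.1.

In particular, each $m_{t_k}$ lies in $\ell^1$. Since $\tilde P$ is sub-Markov between jumps, $\sup_s\|m_s\|<\infty$ almost surely. The forward equation and Fubini's theorem now give, coordinatewise,

$$m_0=n_0,\qquad dm_s=m_s\tilde A_s\,ds+dn_s,\qquad m_{t_k}=m_{t_k^-}\tilde B_k+\Delta n_{t_k}.$$

The noise cancels in $Q=(r^M-m)\Pi-\hat\rho$. We have $Q_0=0$, and since $b$ vanishes outside $K$,

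$$\dot Q=QA^b\Pi+\big[r^M(A^{\hat a}-A^b)+m(A^b-\tilde A)\big]\Pi,$$

$$Q_{t_k}=Q_{t_k^-}B^b_k\Pi+\big[r^M_{t_k^-}(B^{\hat a}_k-B^b_k)+m_{t_k^-}(B^b_k-\tilde B_k)\big]\Pi.$$

On $\Omega^*$, the operators $A^b_s\Pi$ are uniformly bounded and generate contractions of $\ell^1$. Each $B^b_k\Pi$ has norm at most $JM^\eta$. Variation of constants gives

$$\|Q_t\|\le CM^{N\eta}\Big(\int_0^Te_s\,ds+\sum_{k=1}^Ne_{t_k^-}\Big), \tag{12}$$

where

$$e_s=\sum_{j\in\mathcal J}\sum_\xi\Big(r^M_s(\xi)\,|\hat a_j-b_j|(\xi,s)+|m_s(\xi)|\,|b_j-\tilde a_j|(\xi,s)\Big).$$

*Step 3: the source is of second order.* Only visited, unreliable states contribute to the first term of $e_s$. On $\Omega^*$, each has mass at most $C/M$. Their total contribution is at most $CM^{-1+2\eta}$.

For the second term, fix $j$, $s$ and $\xi$, and put

$$r=\rho'_s(\xi),\qquad \Delta=r^M_s(\xi)-r,\qquad F=\rho^M_s\big((a_j-\tilde a_j(\xi,s))1_\xi\big).$$

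The test function in $F$ has zero $\rho_s$-integral. Lemmas B.1 and B.2, with $q$ close to $2$, together with (7), give

$$|m_s(\xi)|_\Omega+|\Delta|_\Omega+|F|_\Omega\le CM^{-1/2}r^{1/2-\eta}. \tag{13}$$

In particular, states with $r=0$ contribute nothing.

At a reliable point, $r(b_j-\tilde a_j)=F-\Delta(b_j-\tilde a_j)$. At an unreliable point, $r\le|\Delta|+C/M$ on $\Omega$. In both cases, on $\Omega^*$,

$$r\,|b_j-\tilde a_j|\le|F|+(M^\eta+\tilde a_j)(|\Delta|+C/M).$$

Suppose that $r\ge1/M$. Then $\tilde a_j\le CM^\eta$, and both $1/M$ and the right side of (13) are at most $CM^\eta(r/M)^{1/2}$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[|m_s(\xi)|\,|b_j-\tilde a_j|\,1_{\Omega^*}\big]\le CM^{-1+3\eta}.$$

By (7), there are at most $CM^\eta$ such states.

Suppose instead that $0<r<1/M$. Then $|b_j-\tilde a_j|\le Cr^{-\eta}$ on $\Omega^*$, so the same expectation is at most

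$$CM^{-1/2}r^{1/2-2\eta}\le CM^{-1+3\eta}r^\eta.$$

These bounds are summable by (7). We conclude that $\sup_s\mathbb E[e_s1_{\Omega^*}]\le CM^{-1+4\eta}$.

*Step 4: states outside $K$.* We have $\hat\rho_t-r^M_t+m_t=-Q_t+m_t(I-\Pi)$. If $\xi\notin K$, then $\Delta=-r$, so $1_{\{\xi\notin K\}}\le\min(1,|\Delta|/r)$. The two cases of Step 3 give

$$\mathbb E\big[\|m_t(I-\Pi)\|1_\Omega\big]\le CM^{-1+4\eta}.$$

Combine this with (12), and choose $\eta$ with $(N+4)\eta\le\delta$. ∎

### B.4 Normalization and Limit

We may assume $\delta<1/2$. Put $\zeta_t=r^M_t-\rho'_t-m_t$. By (13), (7) and Minkowski's inequality, $\mathbb E[\|\zeta_t\|^21_\Omega]\le C/M$. For bounded $f$, we have on $\Omega$

$$\zeta_t(f)=\mathcal M_t(P_{\cdot,t}f-\tilde P_{\cdot,t}f).$$

This follows from Lemma B.2(i) for finitely supported $f$, and extends to bounded $f$ by Lemmas B.1 and B.2(ii). Define

$$L_t=1_\Omega\,\frac{\zeta_t-\zeta_t(1)\pi'_t}{z_t},\qquad\text{so that}\qquad L_t(f)=1_\Omega\,\frac{\mathcal M_t(v-u)}{z_t}.$$

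Let $h=\hat\rho_t-\rho'_t$. If $\|h\|\le z_t/2$, then $\hat\pi_t-\pi'_t=(h-h(1)\pi'_t)/(z_t+h(1))$. Otherwise, use $\|\hat\pi_t-\pi'_t\|\le2$. In both cases,

$$\Big\|\hat\pi_t-\pi'_t-\frac{h-h(1)\pi'_t}{z_t}\Big\|\le C\min(\|h\|,\|h\|^2)\le C\big(\|\zeta_t\|^2+\|h-\zeta_t\|\big).$$

On $\Omega^*$, Lemma B.3 controls $h-\zeta_t$. The complement of $\Omega^*$ contributes $O(1/M)$ to $\mathbb E\|\hat\pi_t-\pi'_t\|$. By the Cauchy–Schwarz inequality, it also contributes $O(1/M)$ to $\mathbb E\|L_t\|$. Therefore

$$\sup_{t\le T}\mathbb E\|\hat\pi_t-\pi'_t-L_t\|\le CM^{-1+\delta}. \tag{14}$$

The error bound in (a) follows from $\mathbb E\|L_t\|^2\le C/M$. The bias bound follows from (14) and

$$\|\mathbb EL_t\|\le C\sum_\xi\big|\mathbb E[\zeta_t(\xi)1_\Omega]\big|\le\frac CM\sum_\xi\rho'_t(\xi)^{1/3}\le\frac CM.$$

For (b), note that $\rho_s(v_s)=\rho_s(u_s)=\rho'_t(f_0)=0$. Lemma B.2(iii) gives $\sqrt ML_t(f)\Rightarrow\mathcal N(0,\sigma_t(v-u)^2)$ for every bounded $f$. Moreover, $\sqrt M\,|L_t(\xi)|_\Omega\le C\rho'_t(\xi)^{1/3}$. This bound is summable in $\xi$, so $\sqrt ML_t$ is tight in $\ell^1$. The Cramér–Wold theorem and (14) prove (b) for the CMP filter. For the PF, repeat the argument with $\zeta_t=h=r^M_t-\rho'_t$.

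Finally, $\sqrt M\|L_t\|$ is bounded in $L^2$. Its mean therefore converges to the mean norm of the Gaussian limit, which is the sum in (c). ∎

## Appendix C. Proof of Theorem 3.2

Without observations, $N=0$, $\omega=1$ and $\rho=\pi$. The martingale isometry gives

$$\sigma_t(\varphi)^2=\pi_0(\varphi_0^2)+\int_0^t\pi_s(\Gamma\varphi_s)\,ds. \tag{15}$$

For $\varphi=v$, this is the terminal second moment of the martingale $v_s(X(s))$. For $\varphi=u$, identity (9) shows that it is the terminal second moment of the martingale $u_s(\tilde X'(s))$. The variables $X'(t)$ and $\tilde X'(t)$ have the same law, so

$$\sigma_t(u)^2=\sigma_t(v)^2=\pi'_t(f_0^2). \tag{16}$$

The triangle inequality gives $\sigma_t(v-u)\le2\sigma_t(v)$, which is the inequality in (a).

For (b), let $\varphi=v-u$ and

$$g_s=(A_s-\tilde A_s)u_s=\sum_{j\in\mathcal J}(a_j-\tilde a_j)\nabla_ju_s.$$

Then $\varphi_t=0$ and $\partial_s\varphi_s+A_s\varphi_s=-g_s$. It follows that

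$$\frac d{ds}\pi_s(\varphi_s^2)=\pi_s(\Gamma\varphi_s)-2\pi_s(\varphi_sg_s),\qquad\text{and hence}\qquad \sigma_t(\varphi)^2=2\int_0^t\pi_s(\varphi_sg_s)\,ds.$$

The function $g_s$ has zero conditional mean given $X'(s)$, so $\varphi_s$ may be conditionally centred in the last integral. The Cauchy–Schwarz inequality in $j$, together with (9), gives $\pi_s(g_s^2)\le\chi\,\pi_s(\Gamma u_s)$. Therefore

$$\sigma_t(\varphi)^2\le2\sqrt{\tau\chi}\int_0^t\pi_s(\Gamma\varphi_s)^{1/2}\,\pi_s(\Gamma u_s)^{1/2}\,ds\le2\sqrt{\tau\chi}\;\sigma_t(\varphi)\,\sigma_t(u).$$

With (16), this proves (b). ∎

## References

[1] C. Ben Hammouda, M. Chupin, S. Münker, R. Tempone. Filtered Markovian projection: dimensionality reduction in filtering for stochastic reaction networks. arXiv:2502.07918, 2025.

[2] C. Ben Hammouda, N. Ben Rached, R. Tempone, S. Wiechert. Automated importance sampling via optimal control for stochastic reaction networks: a Markovian projection-based approach. *J. Comput. Appl. Math.* 446, 115853, 2024.

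[3] G. Brunick, S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.* 23, 2013.

[4] P. Chigansky, R. van Handel. Model robustness of finite state nonlinear filtering over the infinite time horizon. *Ann. Appl. Probab.* 17, 2007.

[5] N. Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.* 32, 2004.

[6] Q. Cormier, R. Hû. Bayesian inference for partially observed PDMPs. arXiv:2612.50520.

[7] E. D'Ambrosio, Z. Fang, A. Gupta, M. Khammash. Filtered finite state projection method for the analysis and estimation of stochastic biochemical reaction networks. bioRxiv, 2022.

[8] S. Datta, G. A. Satten. Validity of the Aalen–Johansen estimators of stage occupation probabilities and Nelson–Aalen estimators of integrated transition hazards for non-Markov models. *Statist. Probab. Lett.* 55, 2001.

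[9] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[10] P. Del Moral, M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587, 2026.

[11] F. González, Ö. D. Akyildiz, D. Crisan, J. Míguez. An operator-theoretic analysis of nonlinear filtering under model misspecification. arXiv:2607.11378, 2026.

[12] I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71, 1986.

[13] S. G. Henderson, P. W. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Math. Oper. Res.* 27, 253–271, 2002.

[14] T. Jeulin, M. Yor. Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Séminaire de Probabilités XXIV*, 1990.

[15] Yu. M. Kabanov, R. Sh. Liptser, A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* 71, 1986.

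[16] M. Larsson, S. Long. Markovian projections for functionals of Itô semimartingales with jumps. *Electron. J. Probab.* 31, 2026. arXiv:2506.00762.

[17] M. Rathinam, M. Yu. State and parameter estimation from exact partial state observation in stochastic reaction networks. *J. Chem. Phys.* 154, 2021. arXiv:2010.04346.
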